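\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\cost}{\mathrm{cost}}

\title{Lower Bounds for Differentially Private Distances with Small Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the release of all-pairs distances in Sealfon's model, where a graph on $V$ vertices is public and weight functions at $\ell_1$ distance at most one are neighbors. Adding independent noise to every distance gives unbiased estimates with error $\tilde O(V/\epsilon)$. Later algorithms reduce the error to about $V^{1/3}/\epsilon$, with no separate guarantee on bias. The known lower bounds are of order $V^{1/4}/\epsilon$, and their method cannot give a larger exponent even for unbiased estimates.

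We prove larger lower bounds on the root-mean-square (RMS) error of estimates with small bias. They hold on the complete graph, for large $V$, under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $\delta\le\epsilon/V^2$. Unbiased estimates need RMS error $\Omega(V/\epsilon)$, so independent noise is optimal among them up to a factor $O(\sqrt{\log(1/\delta)})$. Our main result allows polynomially large bias: for every constant $\eta>0$, bias at most $V^{1/4-\eta}/\epsilon$ forces RMS error at least $V^{1/2-\eta}/\epsilon$. We also show that raising the exponent $1/2$, for any polynomially large bias, would imply a polynomial lower bound for single-source distances.
\end{abstract}

\section{Introduction}

\subsection{Differential privacy and bias}

Sealfon \cite{Sea16} asked how accurately one can publish the distances in a graph whose edges are known to everyone but whose weights are confidential. The motivating example is a road map with travel times computed from the movements of individual drivers. He gave algorithms for general graphs, trees and bounded weights, and asked for lower bounds.

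\paragraph{Two kinds of error}
The error of a randomized estimate has a systematic part, the bias, and a fluctuating part. Suppose that an agency publishes travel times every day, each time from that day's data, and an analyst averages them over a year. The fluctuations largely cancel, but the bias need not.

Sealfon's algorithm for trees is unbiased. So is his baseline for general graphs, which adds independent noise of scale $O(V\sqrt{\log(1/\delta)})/\epsilon$ to each distance. The more accurate algorithms for general graphs replace vertices by nearby hubs or take minima of noisy path lengths, and both operations introduce bias. We ask how far the baseline can be improved while the bias stays small.

\subsection{Our results}

Both lower bounds below are for the complete graph on $V$ vertices, with $V$ large, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/V^2$. In particular they cover pure differential privacy. Bias and RMS error are measured for the worst weight function and the worst pair of vertices.

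\paragraph{Nearly unbiased distances}
An algorithm with bias $\beta\le(\ln V)/(10\epsilon)$ has RMS error $\Omega(Ve^{-8\epsilon\beta}/\epsilon)$ for all-pairs distances and $\Omega(\sqrt V e^{-8\epsilon\beta}/\epsilon)$ for single-source distances (Theorem~\ref{thm:small}). For unbiased algorithms, these match the two composition bounds of \cite[Section 4]{Sea16} up to a factor $O(\sqrt{\log(1/\delta)})$. In that case the hard weights lie in $[0,6/\epsilon]$. Hence Sealfon's bound $\tilde O(\sqrt{VM/\epsilon})$ for weights in $[0,M]$ cannot be achieved without bias.

\paragraph{Distances with polynomial bias}
A logarithmic bias is usually harmless, so one might hope that allowing it removes the obstacle. Our main result shows that a polynomial obstacle remains. For every constant $\eta>0$, every private algorithm for all-pairs distances has
\[
\text{bias greater than } V^{1/4-\eta}/\epsilon
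\qquad\text{or}\qquad
\text{RMS error at least } V^{1/2-\eta}/\epsilon
\]
(Theorem~\ref{thm:main}). It was known that error of order $V^{1/4}$ is unavoidable. The theorem says that if the RMS error is polynomially below $\sqrt V$, then error of almost that order is systematic and survives any amount of averaging.

In the hard instance, each of about $V^{3/2}$ pairs has a constant number of nearly tied routes. The minimum of their lengths is correlated with a product of hidden signs, one sign for each route. An estimate with small bias inherits this correlation. We arrange for the products to be $Q$-wise independent with $Q$ close to $V$. A private output can then be correlated with all of them only if its second moment is large.

\paragraph{The exponent $1/2$}
Single-source algorithms with RMS error $\alpha/\epsilon$, for all $\epsilon<1$, give an all-pairs algorithm with bias $\tilde O(\alpha/\epsilon)$ and RMS error $\tilde O(\alpha\sqrt V/\epsilon)$ (Theorem~\ref{thm:reduction}). So for inverse-polynomial $\delta$, the exponent $1/2$ is optimal unless single-source distances require polynomial error. We know of no such lower bound. We do not prove an unconditional matching upper bound.

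\paragraph{Scope}
We do not improve the $V^{1/4}$ bound for algorithms with unrestricted bias. It also matters that error is measured by a second moment. Given any estimates $\hat d$, one can pick a uniformly random pair and add $\binom V2(d+\mathrm{Lap}(1/\epsilon)-\hat d)$ to its estimate, where $d$ is its true distance. This costs a further $\epsilon$ in privacy and removes all bias. It raises the mean absolute error of each pair from $\alpha$ to at most $2\alpha+1/\epsilon$.

\paragraph{Future directions}
The main construction uses about $V^{3/2}$ edges and large weights. It would be interesting to find the cost of small bias for planar graphs, and the cost of polynomially large bias for bounded weights.

\subsection{Previous work on private distances and on bias}

\paragraph{All-pairs distances}
For fixed privacy parameters, Chen et al.~\cite{CGK+23} and Fan, Li and Li~\cite{FLL22} obtained error $\tilde O(\sqrt V)$. A recent preprint \cite{Rec26} obtains $V^{1/3+o(1)}$ for neighbors that differ on one edge, and another \cite{Two26} reduces the overhead to polylogarithmic. Chen et al.\ proved a lower bound of $\Omega(V^{1/6})$. Bodwin et al.~\cite{BDG+24} raised it to $\tilde\Omega(V^{1/4})$, and theirs is the work closest to ours.

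\paragraph{Why a different argument?}
Those lower bounds keep the shortest paths fixed, so that distances are linear functions of the private data. Every system of unique shortest paths has hereditary discrepancy $\tilde O(V^{1/4})$ \cite{BDG+24}, and therefore factorization norm $\tilde O(V^{1/4})$ \cite{MNT20}. Correlated Gaussian noise then answers these linear queries with error $\tilde O(V^{1/4})$ and \emph{no bias}. A larger bound must use the dependence of the route on the private weights. Our theorems thus separate distances from sums along public shortest paths, for estimates with small bias.

\paragraph{Additional related work}
Kamath et al.~\cite{KMR+23} proved a tradeoff between bias, accuracy and privacy for mean estimation. Nikolov and Tang~\cite{NT24} showed that Gaussian noise is nearly optimal for unbiased mean estimation. Section~\ref{sec:small} applies their kind of argument, which compares a shift of the mean with the variance in one direction, to a suitable graph.

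Several ingredients of Section~\ref{sec:main} are known. The inner path system is a deterministic version of that of Bodwin and Hoppenworth~\cite{BH23}, whose overlaps were used for discrepancy in \cite{BDG+24}; see also \cite{CPS12}. We use the expanders of Guruswami, Umans and Vadhan~\cite{GUV09}, in the linear form noted by Cheraghchi~\cite{Che10}, and Siegel's method of deriving limited independence from expansion \cite{Sie04}. Bounding a correlation from both sides is the pattern of fingerprinting arguments \cite{BUV14}. The new steps are to build a graph whose tied routes follow such an expander, and to test the released distances against products of signs.

\section{The privacy model}

Let $\G=(\V,\E)$ be a connected undirected graph and let $V=|\V|$. A weight function $w$ assigns a nonnegative real number to each edge, and $d_w(s,t)$ is the least weight of a path from $s$ to $t$. We write $K_V$ for the complete graph.

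\begin{defn}[\cite{Sea16}]
An algorithm $\A$ is \textbf{$(\epsilon,\delta)$-differentially private} on $\G$ if
\[
\Pr[\A(w)\in S]\le e^\epsilon\Pr[\A(w')\in S]+\delta
\]
for every event $S$ and all weight functions with $\|w-w'\|_1\le1$.
\end{defn}

\begin{defn}
Suppose that $\A(w)$ outputs estimates $\hat d(s,t)$. It has \textbf{bias} at most $\beta$ if $|\EE\,\hat d(s,t)-d_w(s,t)|\le\beta$, and \textbf{RMS error} at most $\sigma$ if $\EE(\hat d(s,t)-d_w(s,t))^2\le\sigma^2$, in each case for all $w$ and all pairs $s,t$ that it answers.
\end{defn}

\section{Preliminaries}

Applying the definition of privacy $k$ times along the segment from $w$ to $w'$ gives the following standard fact.

\begin{lemma}[Group privacy]\label{lem:group}
If $\A$ is $(\epsilon,\delta)$-differentially private and $\|w-w'\|_1\le k$ for an integer $k$, then
$\Pr[\A(w)\in S]\le e^{k\epsilon}\left(\Pr[\A(w')\in S]+\delta/\epsilon\right)$.
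\end{lemma}

The next lemma says that a private algorithm cannot name a very unlikely set that contains its input. It is a simple form of the max-information bound of \cite{RRST16}.

\begin{lemma}\label{lem:info}
Let $X=(X_1,\dots,X_B)$ have independent coordinates. Let $O$ be the output on $X$ of an algorithm with finitely many possible outputs. Suppose that its output distributions $P,P'$ on any two inputs that differ in one coordinate satisfy $P(S)\le\Lambda P'(S)+\delta'$ for all $S$. For each output $o$, let $C_o$ be a set with $\Pr[X\in C_o]\le\gamma$. Then
\[
\Pr[X\in C_O]\le(2\Lambda)^B\gamma+2B\delta'.
\]
\end{lemma}

\begin{proof}
Let $P_i$ be the distribution of $O$ given $X_1,\dots,X_i$. By independence, averaging the hypothesis gives $P_i(S)\le\Lambda P_{i-1}(S)+\delta'$ for every value of $X_1,\dots,X_i$ and every $S$. For $S_i=\{o:P_i(o)>2\Lambda P_{i-1}(o)\}$ this yields $P_i(S_i)\le P_i(S_i)/2+\delta'$. Since $S_i$ is determined by $X_1,\dots,X_i$, we get $\Pr[O\in S_i]\le2\delta'$.

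An output $o$ in none of the $S_i$ satisfies $P_B(o)\le(2\Lambda)^BP_0(o)$. Hence
\[
\Pr[X\in C_O]\le2B\delta'+\EE\sum_o(2\Lambda)^BP_0(o)\one[X\in C_o]\le2B\delta'+(2\Lambda)^B\gamma.\qedhere
\]
\end{proof}

The only substantial result that our lower bounds quote is the following.

\begin{lemma}[{\cite[Theorem 3.3]{GUV09}}]\label{lem:guv}
Let $q$ be a prime power, let $n,n',h$ be positive integers, and let $\Phi$ be an irreducible polynomial of degree $n$ over $\FF_q$. Identify $\FF_q^n$ with the polynomials of degree less than $n$. For $y\in\FF_q$ define
\[
\pi_y(f)=(f_0(y),\dots,f_{n'-1}(y))\in\FF_q^{n'},\qquad f_i=f^{h^i}\bmod\Phi .
\]
Then every $T\subseteq\FF_q^n$ with $|T|\le h^{n'}$ satisfies
$\sum_y|\pi_y(T)|\ge\bigl(q-(n-1)(h-1)n'\bigr)|T|$.
\end{lemma}

If $h$ is a power of the characteristic $p$ of $\FF_q$, then $f\mapsto f^h$ is additive, so each $\pi_y$ is $\FF_p$-linear.

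Section~\ref{ssec:upper} also uses composition.

\begin{lemma}[Composition \cite{DRV10}]\label{lem:comp}
Privacy parameters add under composition. Moreover, for every $\delta'>0$, a composition of $k$ algorithms that are each $(\epsilon,\delta)$-differentially private is differentially private with parameters $\epsilon\sqrt{2k\ln(1/\delta')}+k\epsilon(e^\epsilon-1)$ and $k\delta+\delta'$.
\end{lemma}

\section{Nearly unbiased distances}\label{sec:small}

In this section we use a graph in which changing one edge can move the vector of distances in any of about $V^2$ different directions. An unbiased algorithm has to add noise in all of them.

\begin{theorem}\label{thm:small}
Let $V$ be sufficiently large, $0<\epsilon\le1$, $0\le\delta\le\epsilon/V^2$ and $0\le\beta\le(\ln V)/(10\epsilon)$. Let $\A$ be $(\epsilon,\delta)$-differentially private on $K_V$, with bias at most $\beta$ and RMS error at most $\sigma$. If $\A$ releases all-pairs distances, then
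\[
\sigma=\Omega\left(Ve^{-8\epsilon\beta}/\epsilon\right).
\]
If $\A$ releases the distances from one source, then $\sigma=\Omega(\sqrt Ve^{-8\epsilon\beta}/\epsilon)$. Both bounds hold even if weights are restricted to $[0,3\lambda]$, where $\lambda=\lceil8\beta+1/\epsilon\rceil$.
\end{theorem}

\begin{proof}
Choose $n=2^b$ with $V/8<n\le V/4$. Take four disjoint layers of vertices, each labeled by $\FF_2^b$, and write $s,u,v,t$ for their respective elements. Let $w_0$ give weight $\lambda$ to the edges $su$ with $s\cdot u=0$, to all edges $uv$, and to the edges $vt$ with $v\cdot t=0$. All other edges of $K_V$ have weight $3\lambda$. Let $w_{uv}$ be obtained from $w_0$ by lowering the weight of $uv$ to zero.

A path from $s$ to $t$ of weight less than $3\lambda$ must have three edges, with the lowered edge in the middle. The path through the zero vectors of the middle layers always has weight at most $3\lambda$. Therefore
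\[
d_{w_0}(s,t)=3\lambda,\qquad d_{w_{uv}}(s,t)=3\lambda-\lambda\,\one[s\cdot u=0]\,\one[v\cdot t=0].
\]
Define
\[
Z_{uv}=\frac1{n^2}\sum_{s,t}(-1)^{s\cdot u+v\cdot t}\bigl(3\lambda-\hat d(s,t)\bigr).
\]
Write $\EE_0$ for expectation on input $w_0$. Parseval's identity gives $\sum_{u,v}\EE_0Z_{uv}^2\le\sigma^2$. So we can fix nonzero $u,v$ such that $Z=Z_{uv}$ satisfies $\EE_0|Z|\le\sigma/(n-1)\le10\sigma/V$.

Write $\EE_1$ for expectation on input $w_{uv}$. Exact distances would give $Z=\lambda/4$, so $\EE_1Z\ge\lambda/4-\beta\ge\lambda/8$ and $\EE_1Z^2\le(\sigma+\lambda)^2$. Put $\Lambda=e^{\epsilon\lambda}\le e^{2+8\epsilon\beta}$. By Lemma~\ref{lem:group} and Markov's inequality,
\[
\Pr\nolimits_1[|Z|>x]\le\Lambda\Pr\nolimits_0[|Z|>x]+\min\left\{\frac{\Lambda}{V^2},\frac{(\sigma+\lambda)^2}{x^2}\right\}.
\]
Integrating over $x>0$ gives
\begin{equation}\label{eq:small}
\lambda/8\le\Lambda\,\EE_0|Z|+2(\sigma+\lambda)\sqrt\Lambda/V .
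\end{equation}
Since $\Lambda\le e^2V^{0.8}$, we have $2\sqrt\Lambda/V\le1/16$. Thus $\lambda/16\le12\Lambda\sigma/V$, and the first bound follows from $\lambda\ge1/\epsilon$.

For one source, label it $s=0$, take $u=0$, and use $Z_v=\frac1n\sum_t(-1)^{v\cdot t}(3\lambda-\hat d(0,t))$. Some $v\ne0$ has $\EE_0|Z_v|\le\sigma/\sqrt{n-1}$. Exact distances under $w_{0v}$ give $Z_v=\lambda/2$, so \eqref{eq:small} holds again and yields the second bound.
\end{proof}

\section{Distances with polynomial bias}\label{sec:main}

\subsection{Lower bound}

The preceding argument fails once the bias exceeds $(\log V)/\epsilon$, because a change of that size on one edge can be located privately. In this section the private information is spread over many edges.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1/4)$ there is a $V_0$ such that the following holds for all $V\ge V_0$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/V^2$. If $\A$ is $(\epsilon,\delta)$-differentially private on $K_V$ and releases all-pairs distances with bias at most $V^{1/4-\eta}/\epsilon$, then its RMS error is at least $V^{1/2-\eta}/\epsilon$.
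\end{theorem}

\paragraph{Parameters}
Fix the constants $m=\lceil3/\eta\rceil$, $\ell=m(m+1)$ and $c=3\ell+1$. Throughout this subsection $V$ is large in terms of $m$, and implied constants may depend on $m$. Let $p$ be the largest prime not exceeding $V^{1/(2(m+1)^2)}$, and set
\[
R=p^\ell,\qquad N=R^3,\qquad Q=p^{2m^2}-1 .
\]
Note that $Q$ is even. Let $r$ be the power of two with $(2p)^\ell\le r<2(2p)^\ell$. Bertrand's postulate gives $R=\Theta(V^{m/(2m+2)})$, and so
\begin{equation}\label{eq:params}
V^{1/2-1/(2m)}\le R,\qquad R^{2+2/m}\le V,\qquad R^{2-2/m}\le Q\le R^2,\qquad R\le r=O(R).
\end{equation}
Informally, $R$ and $r$ are about $\sqrt V$ and $Q$ is about $V$.

\paragraph{The inner graph}
Let $\HH$ have vertices $(x,y)$ for integers $0\le x\le r$ and $-r\le y\le r$. The edges of \emph{step} $x$ are the \emph{flat} edges from $(x,y)$ to $(x+1,y)$ and the \emph{rising} edges from $(x,y)$ to $(x+1,y+1)$, whenever both endpoints exist. There are at most $5r^2$ edges.

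For $0\le x<r$, let $\rev(x)$ be obtained by reversing the $\log_2r$ binary digits of $x$. Let $\Z=\{0,\dots,r-1\}^2$. For $z=(a,b)\in\Z$, let $P_z$ be the path from $(0,b-a)$ to $(r,b)$ that rises exactly at the steps with $\rev(x)<a$.

Under random weights the lengths of these paths are dependent. The first lemma extracts independent signs that are still correlated with them. Let $\kappa=1/(90\sqrt{\ln r})$.

\begin{lemma}\label{lem:signs}
Let $\xi_e$ be independent standard normal variables indexed by the edges of $\HH$, and let $Y(z)=r^{-1/2}\sum_{e\in P_z}\xi_e$. There are signs $\chi(z)\in\{-1,1\}$ for $z\in\Z$, determined by $\xi$ and an independent random vector $\xi'$, with the following properties.
\begin{enumerate}
\item The signs $\chi(z)$ are independent and uniform.
\item For every $z$, the quantity $\EE\bigl[\chi(z)\one[Y(z)>\tau]\bigr]$ is nonnegative for all $\tau\in\RR$, and is at least $\kappa$ for $|\tau|\le1$.
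\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the incidence matrix with a row for each $P_z$ and a column for each edge. Let $G=AA^T$, so that $G_{zz'}$ counts the edges common to $P_z$ and $P_{z'}$, and $G_{zz}=r$.

Take $z=(a,b)$ and $z'=(a',b')$ with $a<a'$. The difference between the heights of the two paths is monotone, and it changes exactly at the steps with $\rev(x)\in[a,a')$. So their common edges lie in an interval of steps containing no such step. The interval $[a,a')$ contains an aligned dyadic interval of length $2^j\ge(a'-a)/4$. The steps whose reversal lies in it form a residue class modulo $r/2^j$. Hence $G_{zz'}\le4r/|a-a'|$.

Paths with the same first coordinate are disjoint, so $\sum_{b'}G_{z,(a',b')}\le r$ for every $a'$. It follows that for every $z$,
\[
(G^2)_{zz}=\sum_{z'}G_{zz'}^2\le r^2+\sum_{a'\ne a}\frac{4r^2}{|a-a'|}\le10r^2\ln r .
\]
Let $\theta=20r\ln r$, and let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $G$ with eigenvalue at most $\theta$. Then $\Pi G\preceq\theta\,\mathrm{Id}$ and $G-\Pi G\preceq G^2/\theta$. The second inequality gives $(\Pi G)_{zz}\ge r/2$.

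Let $\xi'$ be a standard normal vector in $\RR^\Z$, independent of $\xi$, and define
\[
\zeta=\theta^{-1/2}\,\Pi A\xi+(\mathrm{Id}-\Pi G/\theta)^{1/2}\xi',\qquad\chi(z)=\mathrm{sign}(\zeta_z).
\]
The covariance matrix of $\zeta$ is the identity, which proves the first property.

The variables $\zeta_z$ and $Y(z)$ are jointly normal with unit variances and correlation
\[
\rho=(\Pi G)_{zz}/\sqrt{\theta r}\ge1/\sqrt{80\ln r}.
\]
Given $Y(z)=y$, the variable $\zeta_z$ is normal with mean $\rho y$ and variance at most one. So $\phi(y)=\EE[\chi(z)\mid Y(z)=y]$ is odd, and $\phi(y)\ge\Pr[|\mathcal N(0,1)|\le\rho y]$ for $y\ge0$. By oddness,
\[
\EE\bigl[\chi(z)\one[Y(z)>\tau]\bigr]=\EE\bigl[\phi(Y(z))\one[Y(z)>|\tau|]\bigr]\ge0 .
\]
For $y\ge1$ we have $\phi(y)\ge0.68\rho$, and $\Pr[Y(z)>1]\ge0.15$. So for $|\tau|\le1$ the expectation is at least $\rho/10\ge\kappa$.
\end{proof}

\paragraph{Choosing the routes}
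We will use $k$ copies of $\HH$ and $N$ queries. Each query selects $c$ copies and one path in each. Two requirements compete. To be tied in length, the paths of different copies must be related by translations of $\Z$. To give independent products of signs, they must be spread out. Linear expanders meet both requirements.

\begin{lemma}\label{lem:routes}
There exist an integer $k\le R^{1/m}$, a set $I$ of $R$ nonnegative integers, shifts $u_{gj},v_{gj}\in I$ for $g\in I$ and $j\in[k]$, and sets $J_i\subseteq[k]$ of size $c$ for $i\in I^3$, with the following properties. For $i=(g,a,b)$ write
\[
z_j(i)=(a+u_{gj},\ b+v_{gj}).
\]
\begin{enumerate}
\item Every $z_j(i)$ lies in $\Z$.
\item For every nonempty $T\subseteq I^3$ with $|T|\le Q$, there are $i\in T$ and $j\in J_i$ such that $z_j(i')\ne z_j(i)$ for all other $i'\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:guv} with $q=p^{m+1}=R^{1/m}$, $h=p^m$, $n=3m$ and $n'=2m$. We obtain $q$ linear maps $\pi_y:\FF_p^{3\ell}\to\FF_p^{2\ell}$ such that, whenever $|T|\le Q$,
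\begin{equation}\label{eq:loss}
\sum_y\bigl(|T|-|\pi_y(T)|\bigr)\le\frac{6m^2}p\,q\,|T| .
\end{equation}
Each kernel has dimension at least $\ell$. Choose an $\ell$-dimensional subspace $M_y$ of the kernel of $\pi_y$.

A uniformly random $2\ell$-dimensional subspace of $\FF_p^{3\ell}$ contains a given line through the origin with probability less than $p^{-\ell}$. So it meets $M_y$ nontrivially with probability less than $1/(p-1)\le1/2$. Fix such a subspace that is a complement of $M_y$ for $k\ge q/2$ values of $y$, and number these values $1,\dots,k$.

Choose coordinates $(g,a,b)\in(\FF_p^\ell)^3$ in which this subspace is $\{g=0\}$. For $j\in[k]$, the subspace $M_j$ is then the kernel of a map
\[
\pi'_j(g,a,b)=(a+L_jg,\ b+L'_jg)
\]
with $L_j,L'_j$ linear. Since $M_j\subseteq\ker\pi_j$, we have $|\pi'_j(T)|\ge|\pi_j(T)|$.

Next we pass to integers. Encode a vector in $\FF_p^\ell$ as the integer whose base-$2p$ digits are its coordinates, taken in $\{0,\dots,p-1\}$. Let $I$ be the set of encodings, which we identify with $\FF_p^\ell$. Let $u_{gj}$ and $v_{gj}$ encode $L_jg$ and $L'_jg$. Adding two encodings causes no carries. So their sum is less than $(2p)^\ell\le r$, and it determines the sum of the two vectors. This proves the first property and shows that $|z_j(T)|\ge|\pi'_j(T)|$. The terms of \eqref{eq:loss} are nonnegative and $q\le2k$, so
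\[
\sum_{j=1}^k\bigl(|T|-|z_j(T)|\bigr)\le\frac{12m^2}p\,k\,|T|\qquad\text{whenever }|T|\le Q .
\]

Finally, choose the sets $J_i$ independently and uniformly among the $c$-element subsets of $[k]$. Fix $T$ with $1\le|T|\le Q$. For $i\in T$, let $\gamma_i$ be the fraction of $j\in[k]$ for which $z_j(i)=z_j(i')$ for some other $i'\in T$. For each $j$, at most $2(|T|-|z_j(T)|)$ elements of $T$ take part in a collision. So the average of the $\gamma_i$ is at most $24m^2/p$. By the inequality of arithmetic and geometric means, the second property fails for $T$ with probability at most
\[
\prod_{i\in T}\gamma_i^c\le(24m^2/p)^{c|T|}.
\]
There are at most $N^s$ sets of size $s$, and $N(24m^2/p)^c=(24m^2)^c/p<1/2$. Summing over $s\ge1$, the total failure probability is less than one.
\end{proof}

\paragraph{The hard instance}
Take disjoint copies $\HH_1,\dots,\HH_k$ of $\HH$, and call their edges \emph{inner}. Add a source $s_{g,a}$ and a target $t_{g,b}$ for all $g,a,b\in I$, with the following edges.
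\begin{itemize}
\item For each $i=(g,a,b)$ and $j\in J_i$, join $s_{g,a}$ to the first vertex of $P_{z_j(i)}$ in $\HH_j$.
\item For each $g,b$ and $j\in[k]$, join $t_{g,b}$ to the vertex $(r,b+v_{gj})$ of $\HH_j$.
\end{itemize}
The resulting graph $\G$ has $O(R^{2+1/m})\le V$ vertices, so we may regard it as a subgraph of $K_V$. For $i=(g,a,b)$ write $s_i=s_{g,a}$ and $t_i=t_{g,b}$, and let $P_{ij}$ be the copy of $P_{z_j(i)}$ in $\HH_j$.

\begin{lemma}\label{lem:graph}
For every $H>0$ there are a weight function $w_0$ on $K_V$ and numbers $D_i$ with the following property. If $\omega$ is supported on the inner edges and $\|\omega\|_\infty\le H$, then $w_0+\omega$ is nonnegative and
\[
d_{w_0+\omega}(s_i,t_i)=D_i+\min_{j\in J_i}\omega(P_{ij})\qquad\text{for all }i\in I^3 .
\]
\end{lemma}

\begin{proof}
We first give each edge of $\G$ a cost, which may be negative.
\begin{itemize}
\item A flat edge costs $0$, and a rising edge of step $x$ costs $\rev(x)+\frac12$.
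\item An edge from $s_{g,a}$ to the vertex $(0,y)$ of $\HH_j$ costs $a'(y-v_{gj})+\frac12a'^2$, where $a'=a+u_{gj}$.
\item The edge from $\HH_j$ to $t_{g,b}$ costs $-u_{gj}b$.
\end{itemize}
Let $w_0(e)=W+4Hr\cdot\cost(e)$ on $\G$, and let $w_0(e)=(r+3)W$ on the other edges of $K_V$.

The graph $\G$ is layered, with the sources first and the targets last. If $W$ is large enough, then for every allowed $\omega$ all weights are positive, and every shortest path from $s_i$ to $t_i$ lies in $\G$ and has exactly $r+2$ edges. Such a path crosses a single copy $\HH_j$ from left to right.

Let $i=(g,a,b)$, and consider such a path that rises at the set $S$ of steps. It enters $\HH_j$ at height $b+v_{gj}-|S|$. Its cost is therefore
\[
a'(b-|S|)+\tfrac12a'^2+\sum_{x\in S}\bigl(\rev(x)+\tfrac12\bigr)-u_{gj}b
=ab+\tfrac12a'^2+\sum_{x\in S}\bigl(\rev(x)+\tfrac12-a'\bigr).
\]
The last sum equals $-\frac12a'^2$ for $S=\{x:\rev(x)<a'\}$, and it is larger by at least $\frac12$ for every other $S$. This minimizing set describes $P_{ij}$. For fixed $g,a,j$, different values of $b$ give different first vertices, so the first vertex of $P_{ij}$ is adjacent to $s_i$ exactly when $j\in J_i$.

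Thus the routes through $P_{ij}$ for $j\in J_i$ all cost $ab$, and every other route costs at least $ab+\frac12$. Under $w_0$ this is a gap of $2Hr$, while $\omega$ changes the weight of each route by at most $Hr$. The claim follows with $D_i=(r+2)W+4Hr\,ab$.
\end{proof}

It remains to choose $\omega$ at random and compare two estimates of one correlation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\A$ have bias at most $\beta=V^{1/4-\eta}/\epsilon$ and RMS error at most $\sigma<\infty$.

\medskip\noindent\emph{The random input.}
Divide the inner edges into $B=\lfloor Q/6\rfloor$ blocks, each of size at most $\Delta=\lceil5kr^2/B\rceil=O(R^{3/m})$. Set
\[
L=\ln r,\qquad\lambda=\frac1{2\epsilon L\Delta},\qquad\mu=\lambda\sqrt r .
\]
Both $L$ and $\kappa^{-c}$ are polylogarithmic in $R$. Together with \eqref{eq:params}, this gives
\begin{equation}\label{eq:mu}
\frac{\mu\kappa^c}{16}\ge\frac{R^{1/2-4/m}}\epsilon\ge\frac{V^{1/4-3/m}}\epsilon\ge\beta .
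\end{equation}

Apply Lemma~\ref{lem:signs} independently in each $\HH_j$. This gives a normal variable $\xi_e$ for each inner edge, and variables $Y_j(z)$ and $\chi_j(z)$. Let $\bar\xi_e$ be the point of $[-L,L]$ nearest to $\xi_e$. Take $w_0$ from Lemma~\ref{lem:graph} with $H=\lambda L$, and run $\A$ on $w=w_0+\lambda\bar\xi$. For $i\in I^3$ define
\[
f_i=d_w(s_i,t_i)-D_i,\qquad F_i=\hat d(s_i,t_i)-D_i,\qquad\psi_i=\prod_{j\in J_i}\chi_j(z_j(i)).
\]
By Lemma~\ref{lem:graph}, $f_i=\lambda\min_{j\in J_i}\bar\xi(P_{ij})$. The $\bar\xi_e$ are independent with mean zero and variance at most one, so $\EE f_i^2\le c\mu^2$. Consequently
\begin{equation}\label{eq:norm}
\bigl(\EE\|F\|_2^2\bigr)^{1/2}\le\sqrt N\,(\sigma+\mu\sqrt c).
\end{equation}

\medskip\noindent\emph{Small bias makes $\EE\langle F,\psi\rangle$ large.}
Fix $i$, and abbreviate $Y_j=Y_j(z_j(i))$ and $\chi_j=\chi_j(z_j(i))$. We have
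\[
\min_{j\in J_i}Y_j=\int_{\RR}\Bigl(\prod_{j\in J_i}\one[Y_j>\tau]-\one[\tau<0]\Bigr)d\tau .
\]
The copies are independent and $\EE\psi_i=0$, so Lemma~\ref{lem:signs} gives
\[
\EE\Bigl[\psi_i\min_{j\in J_i}Y_j\Bigr]=\int_\RR\prod_{j\in J_i}\EE\bigl[\chi_j\one[Y_j>\tau]\bigr]\,d\tau\ge2\kappa^c .
\]
Truncation has little effect. Since $\EE|\xi_e-\bar\xi_e|\le e^{-L^2/2}$,
\[
\EE\Bigl|f_i/\mu-\min_{j\in J_i}Y_j\Bigr|\le c\sqrt r\,e^{-L^2/2}\le\kappa^c .
\]
Hence $\EE[\psi_if_i]\ge\mu\kappa^c$. Conditioned on all the normal variables, $\psi_i$ is fixed and the mean of $F_i$ is within $\beta$ of $f_i$. By \eqref{eq:mu},
\begin{equation}\label{eq:lower}
\EE\langle F,\psi\rangle\ge N(\mu\kappa^c-\beta)\ge N\mu\kappa^c/2 .
\end{equation}

\medskip\noindent\emph{Privacy makes $\EE\langle F,\psi\rangle$ small.}
Let $T\subseteq I^3$ with $1\le|T|\le Q$. By Lemma~\ref{lem:routes}, one of the independent signs $\chi_j(z)$ occurs exactly once in $\prod_{i\in T}\psi_i$, so this product has mean zero. Therefore, for any fixed $\varphi\in\RR^{I^3}$, the $Q$th moment of $\langle\varphi,\psi\rangle$ is the same as if the $\psi_i$ were independent uniform signs. It is at most $Q^{Q/2}\|\varphi\|_2^Q$. By Markov's inequality,
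\begin{equation}\label{eq:tail}
\Pr\bigl[|\langle\varphi,\psi\rangle|>e\sqrt Q\,\|\varphi\|_2\bigr]\le e^{-Q}.
\end{equation}

We transfer this bound to $\varphi=F$ using Lemma~\ref{lem:info}. Let $X_1,\dots,X_B$ consist of the variables $\xi_e$ of the respective blocks. Include in $X_1$ all the auxiliary vectors $\xi'$, which do not affect $w$. Changing one coordinate of $X$ moves $w$ by at most $2\lambda L\Delta=1/\epsilon$ in $\ell_1$ norm. Since $\epsilon\lceil1/\epsilon\rceil\le2$, Lemma~\ref{lem:group} gives the hypothesis of Lemma~\ref{lem:info} with $\Lambda=e^2$ and $\delta'=e^2/V^2$, for any function of the output of $\A$.

Let $O$ be the set of vectors $\nu\in\{-1,1\}^{I^3}$ with $|\langle F,\nu\rangle|>e\sqrt Q\,\|F\|_2$. It is a function of the output of $\A$ and takes finitely many values. For each value $o$, let $C_o$ be the event $\psi\in o$. This event has probability at most $e^{-Q}$ by \eqref{eq:tail}. Using $V^2\ge RN$, we obtain
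\[
\Pr[\psi\in O]\le(2e^2)^Be^{-Q}+\frac{2e^2B}{V^2}\le e^{-Q/2}+\frac{3Q}{V^2}\le\frac QN .
\]
We always have $\langle F,\psi\rangle\le\|F\|_2\bigl(e\sqrt Q+\sqrt N\,\one[\psi\in O]\bigr)$. So the Cauchy--Schwarz inequality and \eqref{eq:norm} give
\begin{equation}\label{eq:upper}
\EE\langle F,\psi\rangle\le4\sqrt{QN}\,(\sigma+\mu\sqrt c).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Compare \eqref{eq:lower} with \eqref{eq:upper}, and use $N/Q\ge R$, then \eqref{eq:mu} and \eqref{eq:params}:
\[
\sigma\ge\mu\Bigl(\frac{\kappa^c\sqrt R}8-\sqrt c\Bigr)\ge\frac{\mu\kappa^c\sqrt R}{16}\ge\frac{R^{1-4/m}}\epsilon\ge\frac{V^{1/2-3/m}}\epsilon\ge\frac{V^{1/2-\eta}}\epsilon.\qedhere
\]
\end{proof}

\subsection{A conditional upper bound}\label{ssec:upper}

In this section we relate the exponent $1/2$ to the single-source problem. The algorithm treats a few random sources accurately and all sources roughly, and it combines the results in a telescoping sum. This is the multilevel Monte Carlo method \cite{Gil08,RG15}. Here $\tilde O$ hides factors polylogarithmic in $V/\delta$.

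\begin{theorem}\label{thm:reduction}
Let $\G$ be a connected graph with $V\ge2$, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. Suppose that for every source $s$ and every $\epsilon'\in(0,1)$, some $(\epsilon',\delta/(10V))$-differentially private algorithm on $\G$ releases the distances from $s$ with RMS error at most $\alpha/\epsilon'$. Then some $(\epsilon,\delta)$-differentially private algorithm on $\G$ releases all-pairs distances with bias $\tilde O(\alpha/\epsilon)$ and RMS error $\tilde O(\alpha\sqrt V/\epsilon)$.
\end{theorem}

\begin{proof}
Let $J=\lceil\log_2V\rceil$ and $\epsilon_j=\epsilon_02^{-j/2}$, with $\epsilon_0$ chosen below. Run the single-source algorithm with parameter $\epsilon_J$ from every source, obtaining estimates $Z(s,t)$. For each $0\le j<J$, choose a uniformly random set $S_j$ of $2^j$ sources. From each $s\in S_j$ make two further runs, with parameters $\epsilon_j$ and $\epsilon_{j+1}$, obtaining $Z_j(s,t)$ and $Z'_j(s,t)$. Output
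\[
\hat d(s,t)=Z(s,t)+\sum_{j=0}^{J-1}\frac V{2^j}\,\one[s\in S_j]\,\bigl(Z_j(s,t)-Z'_j(s,t)\bigr).
\]

There are at most $5V$ runs, and at most $2^{j+1}$ of them have parameter $\epsilon_j$. Apply the second part of Lemma~\ref{lem:comp} to each of these $J+1$ groups with $\delta'=\delta/(2J+2)$, and add the resulting parameters. The algorithm is $(\epsilon,\delta)$-differentially private for some $\epsilon_0=\Omega\bigl(\epsilon/(J\sqrt{\log(J/\delta)})\bigr)$.

The mean of $\hat d(s,t)$ telescopes to the mean of one run with parameter $\epsilon_0$. So the bias is at most $\alpha/\epsilon_0$. The RMS error of $Z$ is at most $\sqrt{2V}\alpha/\epsilon_0$. The $j$th summand has root mean square at most
\[
\sqrt{V/2^j}\,\bigl(\alpha/\epsilon_j+\alpha/\epsilon_{j+1}\bigr)\le3\sqrt V\alpha/\epsilon_0 .
\]
By the triangle inequality, the RMS error of $\hat d$ is $O(J\sqrt V\alpha/\epsilon_0)$.
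\end{proof}

Suppose that, for some constant $\gamma>0$ and inverse-polynomial $\delta$, bias at most $V^\gamma/\epsilon$ forced RMS error at least $V^{1/2+\gamma}/\epsilon$. Theorem~\ref{thm:reduction} would then imply $\alpha\ge V^{\gamma-o(1)}$ for single-source distances.

\begin{thebibliography}{KMR+23}

\bibitem[BDG+24]{BDG+24}
G.~Bodwin, C.~Deng, J.~Gao, G.~Hoppenworth, J.~Upadhyay, and C.~Wang.
The discrepancy of shortest paths. In \emph{ICALP}, 2024. arXiv:2401.15781.

\bibitem[BH23]{BH23}
G.~Bodwin and G.~Hoppenworth.
Folklore sampling is optimal for exact hopsets: Confirming the $\sqrt n$ barrier. In \emph{FOCS}, 2023.

\bibitem[BUV14]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[CGK+23]{CGK+23}
J.~Y. Chen, B.~Ghazi, R.~Kumar, P.~Manurangsi, S.~Narayanan, J.~Nelson, and Y.~Xu.
Differentially private all-pairs shortest path distances: Improved algorithms and lower bounds. In \emph{SODA}, 2023.

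\bibitem[Che10]{Che10}
M.~Cheraghchi.
\emph{Applications of Derandomization Theory in Coding}. PhD thesis, EPFL, 2010.

\bibitem[CPS12]{CPS12}
T.~Christ, D.~P\'alv\"olgyi, and M.~Stojakovi\'c.
Consistent digital line segments. \emph{Discrete \& Computational Geometry}, 47, 2012.

\bibitem[DRV10]{DRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan.
Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[FLL22]{FLL22}
C.~Fan, P.~Li, and X.~Li.
Breaking the linear error barrier in differentially private graph distance release. arXiv:2204.14247, 2022.

\bibitem[Gil08]{Gil08}
M.~B. Giles.
Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[GUV09]{GUV09}
V.~Guruswami, C.~Umans, and S.~Vadhan.
Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56(4), 2009.

\bibitem[KMR+23]{KMR+23}
G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke, and J.~Ullman.
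A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

\bibitem[MNT20]{MNT20}
J.~Matou\v{s}ek, A.~Nikolov, and K.~Talwar.
Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}, 2020.

\bibitem[NT24]{NT24}
A.~Nikolov and H.~Tang.
General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In \emph{ITCS}, 2024.

\bibitem[Rec26]{Rec26}
A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.

\bibitem[RG15]{RG15}
C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.

\bibitem[RRST16]{RRST16}
R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar.
Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.

\bibitem[Sea16]{Sea16}
A.~Sealfon.
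Shortest paths and distances with differential privacy. In \emph{PODS}, 2016. arXiv:1511.04631.

\bibitem[Sie04]{Sie04}
A.~Siegel.
On universal classes of extremely random constant-time hash functions. \emph{SIAM Journal on Computing}, 33(3), 2004.

\bibitem[Two26]{Two26}
Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.

\end{thebibliography}

\end{document}
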